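# Generic Global Convergence of Batch Gradient Algorithm for Wide Logistic Sigma-Pi Neural Networks with Independent Inputs and Disjoint Product Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract** The known unified convergence theorem for batch gradient training of Sigma-Pi neural networks (SPNNs) assumes bounded weights and reaches only a stationary point. We prove convergence to zero error with no assumption on the iterates. Let the activation be logistic, the $J$ inputs linearly independent, and the product nodes built from disjoint sets of at most $L$ hidden nodes. Suppose there are at least $(1+L^2\kappa)J$ nonconstant product nodes, where $\kappa$ is at most the condition number of the input Gram matrix. Then, for almost every target vector, almost every initial weight vector and every sufficiently small constant learning rate, the error decreases monotonically to zero and the weights converge linearly. The result applies to Σ-Π-Σ, Σ-Π-Σ-Π, Σ-Σ-Π and ordinary Σ-Σ networks under these conditions. For a Σ-Σ-Π with a fully connected product layer and distinct bipolar inputs, $2J$ hidden nodes suffice. A width proportional to $J$ is necessary in general. The proof uses the recent non-oscillation theorem for gradient trajectories.

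**Keywords** Global convergence · Sigma-Pi neural networks · Batch gradient algorithm · Saturation · Boundedness · Monotonicity

**Mathematics Subject Classification (2020)** 68T07 · 90C26 · 37N40

**Abbreviation:** SPNN Sigma-Pi neural network

## 1 Introduction

Zhang, Wu and Xiong [1] analysed the batch gradient algorithm for three classes of SPNNs and for ordinary networks with one hidden layer. They proved that, at a small learning rate, the error decreases and its gradient tends to zero if the output weights remain bounded. If all weights remain in a bounded set with finitely many stationary points, then the weights converge. The learning problem posed in [1] asks for more, namely a minimizer of the error, reached from an arbitrary starting point.

Linear independence of the inputs has long been regarded as favourable to this problem, because stationary points with full-rank weights are then global minimizers [2,3]. Gradient methods also avoid strict saddle points from almost every start [4]. These facts do not give convergence, since the weights of a sigmoid network can tend to infinity [5] while its nodes saturate. The recent landscape theorem in [6] likewise does not determine the limit of training.

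The existing convergence theorems restrict the start or the model. Those in [7,8] use Gaussian initial weights of a prescribed scale. Chatterjee [9] treats independent inputs at any width, from specially chosen initial weights. Oymak and Soltanolkotabi [10] allow independent inputs and any start, but fix the output weights and keep the derivative of the activation away from zero, which excludes sigmoids. The results in [11,12] concern the limit of infinite width.

In this paper we show that the unmodified algorithm of [1] reaches zero error from almost every initial weight vector, of any size, and for almost every target vector. We require the logistic activation, independent inputs, product nodes that share no hidden node, and an explicit width. This width is linear in the number of samples for well-conditioned inputs and products of bounded size. We know of no earlier result of this kind for general independent inputs, even for ordinary sigmoid networks. In Σ-Σ-Π and Σ-Π-Σ-Π networks, a fully connected first product layer makes any distinct Boolean inputs independent.

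The proof classifies the gradient trajectories that fail to reach zero error. Along each of them, a surplus of nodes produces a direction of negative curvature. This curvature may be as weak as $1/t$, so the usual stable manifold theorem does not apply. Its integral diverges, however, and we show that this confines the failing trajectories to a null set.

We rely on one deep external result, the non-oscillation theorem in the preprint of Do, Jentzen and Kuckuck [13]. Logarithmic growth of saturating weights is familiar from Soudry et al. [14]. The shifting of output weight among redundant nodes was used at finite stationary points by Fukumizu and Amari [15].

Section 2 fixes the networks and the algorithm, and Sect. 3 states the theorems. All proofs are collected in Sect. 4.

## 2 Sigma-Pi Neural Networks

### 2.1 Σ-Π-Σ Neural Networks

We follow the model of [1]. There are $M$ input nodes, $N$ hidden summation nodes, $Q$ product nodes and one output node. Hidden node $n$ has weight vector $w_n\in\mathbb R^M$. Product node $q$ multiplies the outputs of the hidden nodes in a set $\Lambda_q\subseteq\{1,\dots,N\}$ and has output weight $a_q$. An empty $\Lambda_q$ gives the constant 1 and serves as a bias. We write $W=(a,w_1,\dots,w_N)\in\mathbb R^{Q+NM}$.

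For inputs $\xi^1,\dots,\xi^J\in\mathbb R^M$ and an activation function $g$, put

$$z_{nj}=w_n\cdot\xi^j,\qquad \zeta_{nj}=g(z_{nj}),\qquad \tau_{qj}=\prod_{n\in\Lambda_q}\zeta_{nj},\qquad u_j=\sum_{q=1}^Q a_q\tau_{qj}. \tag{1}$$

The output for the $j$-th input is $y^j=g(u_j)$.

### 2.2 The Other Classes

When $\Lambda_q=\{q\}$ for all $q$, we obtain Σ-Σ, the ordinary network with one hidden layer. A first product layer replaces the input $\xi$ by a vector $\pi(\xi)$ of monomials $\prod_{m\in I}\xi_m$. It is *fully connected* if all $2^M$ sets $I\subseteq\{1,\dots,M\}$ occur. Placing a first product layer before Σ-Σ gives Σ-Σ-Π, and placing it before Σ-Π-Σ gives Σ-Π-Σ-Π.

### 2.3 Batch Gradient Learning Algorithm

For a target vector $O=(O^1,\dots,O^J)\in(0,1)^J$, the error is

$$E(W)=\sum_{j=1}^J g_j(u_j),\qquad g_j(x)=\tfrac12\big(g(x)-O^j\big)^2 . \tag{2}$$

Let $\rho_j=g_j'(u_j)$, and let $\partial_n\tau_{qj}$ denote the derivative of $\tau_{qj}$ with respect to $z_{nj}$. Then

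$$E_{a_q}=\sum_j\rho_j\tau_{qj},\qquad E_{w_n}=\sum_j\sum_q\rho_ja_q\,\partial_n\tau_{qj}\,\xi^j . \tag{3}$$

The algorithm with learning rate $\eta>0$ is

$$W^{k+1}=W^k-\eta\nabla E(W^k),\qquad k=0,1,2,\dots \tag{4}$$

## 3 Main Results

Let $K=(\xi^i\cdot\xi^j)$ be the Gram matrix and $\lambda$ its least eigenvalue. When $\lambda>0$, put $\kappa=\max_j\|\xi^j\|^2/\lambda$. Our assumptions concern only the network and the inputs.

- (B1) $g(x)=1/(1+e^{-x})$.
- (B2) The inputs $\xi^1,\dots,\xi^J$ are linearly independent.
- (B3) Each hidden node belongs to exactly one $\Lambda_q$, and each $\Lambda_q$ has at most $L$ elements.
- (B4) At least $(1+L^2\kappa)J$ of the sets $\Lambda_q$ are nonempty.

**Theorem 1** *There is a Lebesgue null set $\mathcal Z\subset(0,1)^J$, depending only on $J$, with the following property. Suppose that a Σ-Π-Σ network satisfies (B1)–(B4) and that $O\notin\mathcal Z$. Then there is an open set $\mathcal W\subset\mathbb R^{Q+NM}$ with null complement such that, for $W^0\in\mathcal W$ and $0<\eta\le\eta_0$, the sequence (4) satisfies*

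(i) $E(W^{k+1})\le E(W^k)$ *for all $k$;*

(ii) $E(W^k)\le Ce^{-c\eta k}$ *for all $k$;*

(iii) $\|W^k-W^*\|\le Ce^{-c\eta k}$ *for all $k$ and some $W^*$ with $E(W^*)=0$.*

*The positive constants $\eta_0,c,C$ can be chosen uniformly for $W^0$ in any compact subset of $\mathcal W$.*

In particular, if $W^0$ is drawn from any distribution with a density, the probability of convergence to zero error tends to one as $\eta\to0$.

**Theorem 2** *Theorem 1 holds for Σ-Σ networks with $L=1$. It also holds for Σ-Σ-Π networks (with $L=1$) and Σ-Π-Σ-Π networks, when (B2) and $\kappa$ refer to the vectors $\pi(\xi^j)$. If the first product layer is fully connected, then (B2) holds*

(a) *for distinct inputs in $\{-1,1\}^M$, with $\kappa=1$;*

(b) *for distinct inputs in $\{0,1\}^M$;*

(c) *for almost every choice of $J\le2^M$ inputs in $\mathbb R^M$.*

In case (a), Assumption (B4) for Σ-Σ-Π reads $N\ge2J$. The next theorem shows that the linear dependence on $J$ in (B4) cannot be improved in general.

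**Theorem 3** *For every $N\ge2$ there are $J=3N$ linearly independent inputs with $\kappa\le231$ on which the logistic Σ-Σ network with $N$ hidden nodes behaves as follows. The minimum of $E$ is zero for every target vector. Yet, for a nonempty open set of pairs $(O,W^0)$ and all sufficiently small $\eta$, every iterate satisfies $|y^j-O^j|\ge1/20$ for every $j$.*

*Remark* Theorem 1 does not cover a prescribed target vector, such as one with entries 0.1 and 0.9. It covers almost every perturbation of such a vector, which is enough for classification. The proof gives no estimate of $\eta_0$, $c$ or $C$. We do not know whether the factor $\kappa$ is needed, or whether the sets $\Lambda_q$ may overlap as they do in [1]. For dependent inputs, arbitrarily wide networks with smooth activations can have suboptimal local minima [16].

## 4 Appendix

We prove six lemmas on the gradient flow

$$\dot W=-\nabla E(W) \tag{5}$$

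and then deduce the theorems. Assumptions (B1)–(B3) are in force, and $c,C$ denote positive constants that may change from line to line. Since $\int_0^t\|\dot W\|^2\le E(W(0))$, every trajectory exists for all $t\ge0$ and satisfies $W(t)=O(\sqrt t)$.

Put $h_{qj}=\tau_{qj}(1-\tau_{qj})$. For $n\in\Lambda_q$ we have $\partial_n\tau_{qj}=\tau_{qj}(1-\zeta_{nj})$, and hence

$$0<\partial_n\tau_{qj}\le h_{qj}\le\sum_{m\in\Lambda_q}\partial_m\tau_{qj}, \tag{6}$$

$$c\exp\Big(-\sum_{m\in\Lambda_q}|z_{mj}|\Big)\le\partial_n\tau_{qj}\le e^{-|z_{nj}|}. \tag{7}$$

Each higher partial derivative of $\tau_{qj}$ is a first derivative times a polynomial in the $\zeta_{mj}$, so it is $O(h_{qj})$. By (6), $\log h_{qj}$ is a Lipschitz function of $W$ when $\Lambda_q\neq\emptyset$. When $\Lambda_q=\emptyset$, we have $h_{qj}=0$.

**Lemma 1** *For each trajectory of (5) there is a field of germs of real functions at $t=\infty$ that contains the constants, $t$ and the components of $W(t)$, and is closed under differentiation, exponentials and logarithms of positive elements. Each element $f$ is eventually monotone and of constant sign, and*

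$$f(t)/\log t\to l\in\mathbb R\quad\Longrightarrow\quad t\dot f(t)\to l. \tag{8}$$

*Proof* We use the following form of [13, Theorem 1.1]. If a $C^1$ function $\Phi$ on $\mathbb R^d$ and a set $Z\subset\mathbb R^d$ are definable in an o-minimal structure, and $\dot x=\nabla\Phi(x)$ on an interval, then $\{t:x(t)\in Z\}$ is a finite union of points and intervals. The trajectory need not be bounded.

The real exponential field is o-minimal [17], and $E$ is definable in it. So for every smooth definable $\varphi$, the function $\varphi(W(t))$ is eventually positive, eventually negative or eventually zero. Its time derivative has the same form. The quotients of these germs therefore form a Hardy field, that is, a field of germs closed under differentiation. Every Hardy field has an extension with the stated closure properties [18].

A nonzero element is invertible, so it is eventually of one sign. Applying this to $\dot f$ gives monotonicity. Finally, $t\dot f$ has a limit in $[-\infty,\infty]$, so (8) follows from l'Hôpital's rule. □

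All the scalar quantities formed below from one trajectory belong to this field, so they have limits in $[-\infty,\infty]$. Define

$$s_{qj}=\lim\tau_{qj},\qquad d_j=\max_q|a_q|h_{qj},\qquad F=\{j:d_j\to\infty\},\qquad \mathcal B=\{q:|a_q|\to\infty\}.$$

We write $s_q=(s_{qj})_j\in\mathbb R^J$, and similarly $z_n$, $u$ and $\rho$. Whenever $h_{qj}\to0$, we have $s_{qj}\in\{0,1\}$ and

$$\tau_{qj}-s_{qj}=(1-2s_{qj}+o(1))\,h_{qj}. \tag{9}$$

In that case we put $\theta_{qj}=\lim t\rho_ja_q(\tau_{qj}-s_{qj})$. This applies in particular when $q\in\mathcal B$ and $j\notin F$.

**Lemma 2** *Every trajectory of (5) has the following properties.*

(a) *For $n\in\Lambda_q$, the limits $\beta_{nj}=-\lim t\rho_ja_q\partial_n\tau_{qj}$ are finite, and both $z_n/\log t$ and $t\dot z_n$ tend to $K\beta_n$. Moreover,*

$$\rho_jd_j=O(1/t),\qquad |\theta_{qj}|\le\sum_{n\in\Lambda_q}|\beta_{nj}|. \tag{10}$$

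(b) *$a=O(\sqrt{\log t})$, and both $u$ and $t\dot W$ have finite limits.*

(c) $\sum_{q\in\mathcal B}\sum_{j\notin F}\theta_{qj}\le0$.

*Proof* By (3), $w_n(t)=w_n(0)+\sum_j\alpha_{nj}(t)\xi^j$, where

$$\dot\alpha_{nj}=-\rho_ja_q\partial_n\tau_{qj},\qquad z_n=z_n(0)+K\alpha_n. \tag{11}$$

Fix $n$. If $|z_{nj}|\ge2\log t$ eventually, then $\dot\alpha_{nj}=O(t^{-3/2})$ by (7), so $\alpha_{nj}$ is bounded. For all other $j$ we have $z_{nj}=O(\log t)$. The principal submatrix of $K$ on these other indices is invertible, so $\alpha_n=O(\log t)$. Now (a) follows from (8), (6) and (9).

If $\mathcal B$ is empty, then $a$ and $u$ are bounded and (c) is trivial. Suppose that $\mathcal B\ne\emptyset$, and let $I=\{j:|u_j|\to\infty\}$. For $j\notin F\cup I$, the sum $\sum_{q\in\mathcal B}a_qs_{qj}$ is bounded, by (1) and (9). Let $b$ be the orthogonal projection of $(a_q)_{q\in\mathcal B}$ onto the fixed subspace

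$$\Big\{x\in\mathbb R^{\mathcal B}:\ \sum_{q\in\mathcal B}x_qs_{qj}=0\ \text{ for all }j\notin F\cup I\Big\}.$$

Then $b_q=a_q+O(1)$. In particular $\|b\|\to\infty$, so eventually

$$0\le b\cdot\dot b=-\sum_j\rho_j\sum_{q\in\mathcal B}b_q\tau_{qj}.$$

We estimate the $j$-th term in three cases.

- If $j\notin F\cup I$, we may replace $\tau_{qj}$ by $\tau_{qj}-s_{qj}$. The term is $-(\sum_{q\in\mathcal B}\theta_{qj}+o(1))/t$.
- If $j\in F\setminus I$, the inner sum is $u_j+O(1)=O(1)$, and $\rho_j=o(1/t)$ by (10). The term is $o(1/t)$.
- If $j\in I$, the inner sum is $u_j+O(1)$, and $\rho_j$ eventually has the sign of $u_j$ because $0<O^j<1$. The term is at most $-|\rho_j|$.

Therefore

$$0\le b\cdot\dot b\le-\frac1t\Big(\sum_{q\in\mathcal B}\sum_{j\notin F\cup I}\theta_{qj}+o(1)\Big)-\sum_{j\in I}|\rho_j|. \tag{12}$$

It follows that $a=O(\sqrt{\log t})$, and that $\rho_j=O(1/t)$ for $j\in I$. But for $j\in I$ we also have $|\rho_j|\ge ce^{-|u_j|}\ge ce^{-C\sqrt{\log t}}$. Hence $I=\emptyset$, and (12) gives (c).

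In all cases $t\dot a\to0$ by (8), and $t\dot w_n\to\sum_j\beta_{nj}\xi^j$. This proves (b). □

The next lemma defines the exceptional set of targets.

**Lemma 3** *There is a null set $\mathcal Z$ such that the following holds for $O\notin\mathcal Z$. Let $\mathcal R\subset\mathbb R^J$ be a subspace spanned by vectors in $\{0,1\}^J$. Let $v\in\mathcal R$, and suppose that $r=(g_j'(v_j))_j$ is orthogonal to $\mathcal R$. Then*

(a) *the quadratic form $\operatorname{diag}(g_j''(v_j))$ is nondegenerate on $\mathcal R$;*

(b) *every vector in $\{0,1\}^J$ that is orthogonal to $r$ belongs to $\mathcal R$.*

*Proof* There are finitely many such subspaces. For each of them, define $\Omega:\mathcal R\times\mathcal R^\perp\to\mathbb R^J$ by $\Omega_j(v,r)=g(v_j)-r_j/g'(v_j)$. The hypothesis says that $\Omega(v,r)=O$. At such a point,

$$d\Omega_j=\big(g_j''(v_j)\,dv_j-dr_j\big)/g'(v_j).$$

So (a) holds whenever $O$ is a regular value of $\Omega$, and the critical values form a null set by Sard's theorem. For $x\in\{0,1\}^J\setminus\mathcal R$, the space $\mathcal R\times(\mathcal R^\perp\cap x^\perp)$ has dimension less than $J$, so its image under $\Omega$ is null. Let $\mathcal Z$ be the part in $(0,1)^J$ of the union of these finitely many null sets. □

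**Definition 1** A trajectory $W$ is *unstable* if there is $c_0>0$ with the following property. For every sufficiently large $T$ there is a nonempty truncated open cone with vertex $W(T)$ such that each trajectory $\widetilde W$ with $\widetilde W(T)$ in this cone satisfies $t\|\dot{\widetilde W}(t)-\dot W(t)\|\ge c_0$ for some $t\ge T$.

**Lemma 4** *The initial points of unstable trajectories form a null set.*

*Proof* For a rational vector $v$, a rational $\varepsilon>0$ and a positive integer $T$, let $\mathcal C(v,\varepsilon,T)$ be the closed set of initial points whose trajectories satisfy $\|t\dot W(t)-v\|\le\varepsilon$ for all $t\ge T$.

Let $W$ be unstable. By Lemma 2(b), $W(0)$ lies in such a set $\mathcal C$ with $2\varepsilon<c_0$ and $T$ as large as we wish. The time-$T$ map of (5) is a local diffeomorphism. So the preimage of the cone in Definition 1 contains a truncated open cone with vertex $W(0)$, and this cone misses $\mathcal C$. Thus $W(0)$ belongs to $\mathcal C$ without being a density point of it. Such points form a null set by the Lebesgue density theorem, and there are only countably many sets $\mathcal C$. □

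We now prepare a test for instability. Fix a trajectory, and let $u^\infty,\rho^\infty$ be the limits of $u,\rho$. Let $U=\partial u/\partial W$, so that $\nabla E=U^T\rho$. Let $\nu$ be the diagonal matrix with $\nu_j=d_j$ for $j\in F$ and $\nu_j=1$ otherwise. Define

$$A=\lim\nu^{-1}U,\qquad G=\operatorname{diag}\big(g_j''(u_j^\infty)\big),\qquad H=\sum_j\rho_j\nabla^2u_j,\qquad \mu_0=\frac1t+\max_{q,j}|\rho_j|h_{qj}.$$

The matrix $A$ is finite. On the unit ball centred at $W(t)$, the second and third derivatives of $u_j$ are $O(d_j+\max_qh_{qj})$. By (10), they therefore satisfy, uniformly on that ball,

$$\|\nabla^2u_j\|+\|\nabla^3u_j\|=O(\nu_j),\qquad |\rho_j(t)|\big(\|\nabla^2u_j\|+\|\nabla^3u_j\|\big)=O(\mu_0). \tag{13}$$

Let $X_q$ be the direction in weight space that increases $a_q$ by one. By (B2), there is a direction $Y_{nj}$ that increases $z_{nj}$ by one and changes neither $a$ nor any other $z_{mi}$. Let $e_j$ denote the coordinate vectors of $\mathbb R^J$. We shall use three facts.

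- (F1) $AX_q$ is $s_q$ with its components in $F$ replaced by zero.
- (F2) For $n\in\Lambda_q$, $AY_{nj}=(\lim a_q\partial_n\tau_{qj}/\nu_j)\,e_j$. By (6), it vanishes for all $n$ exactly when $d_j\to0$.
- (F3) For $n,m\in\Lambda_q$, $H(X_q,Y_{nj})=\rho_j\partial_n\tau_{qj}$ and $H(Y_{nj},Y_{mj})=\rho_ja_q\partial_n\partial_m\tau_{qj}=O(1/t)$. The form $H$ vanishes on all other pairs of these directions.

For $j\in F$, (10) gives $\rho_j^\infty=0$, and so $G_{jj}=g'(u_j^\infty)^2>0$. We write $\mathbb R^F$ for the span of the $e_j$ with $j\in F$.

**Lemma 5** *Let $P$ be the orthogonal projection onto a subspace $\mathcal S\subset\mathbb R^J$, and let $P^\perp$ be the complementary projection. Suppose that one of the following holds.*

(I) *$\mu=1$ and $\mathcal S=\mathbb R^F$.*

(II) *$\mu=\mu_0\to0$, $\mathcal S$ is the range of $A$, $G$ is positive definite on $\mathcal S$, and $P^\perp U=O(\mu)$ uniformly on the unit ball centred at $W(t)$.*

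*If the quadratic form*

$$B=A^TP^\perp GP^\perp A+\lim H/\mu$$

*takes a negative value on $\ker PA$, then the trajectory is unstable.*

*Proof* In both settings, $\mathbb R^F\subset\mathcal S\subset\operatorname{range}A$ by (F2). Hence $P$ commutes with $\nu$, and $A^T$ is injective on $\mathcal S$. In both settings $G$ is positive definite on $\mathcal S$, and $P^\perp U=O(\mu)$ on the unit ball. Also $\mu\ge1/t$ eventually, $\mu_0=O(\mu)$, and $\dot\mu/\mu\to0$ by (8) applied to $\log\mu$.

Let $B_0$ be the symmetric operator on $\ker PA$ that represents the restriction of $B$. Let $\mathcal N_-$ be its negative spectral subspace, with eigenvalues at most $-\gamma<0$. Let $\mathcal N_+$ be its nonnegative spectral subspace.

Take a second trajectory, whose quantities carry a tilde, and put $D=\widetilde W-W$ and $\delta u=\tilde u-u$. Let $x_\pm$ be the orthogonal projections of $D$ onto $\mathcal N_\pm$, and let $x=x_-+x_+$. We use the function of Chetaev type

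$$\Psi=\|x_-\|^2-\|x_+\|^2-\varepsilon V/\mu,\qquad V=(P\delta u)^TG(P\delta u),$$

with $\varepsilon>0$ to be chosen. All estimates are made where $\Psi>0$. The symbol $o$ refers to $t\to\infty$ and $\|D\|\to0$ with $\varepsilon$ fixed. The constants in $O$, $c$ and $C$ do not depend on $\varepsilon$.

*Step 1: the size of $\delta u$.* The inequality $\Psi>0$ and the bound on $P^\perp U$ give

$$\|P\delta u\|^2\le C\mu\|D\|^2/\varepsilon,\qquad P^\perp\delta u=O(\mu\|D\|). \tag{14}$$

Thus $\tilde\rho-\rho=\bar G\,\delta u$ with a diagonal matrix $\bar G=G+o(1)$. By (13),

$$\nu^{-1}\widetilde U=A+o(1),\qquad \nu^{-1}\delta u=AD+o(\|D\|).$$

By (14), $\nu^{-1}P\delta u=o(\|D\|)$. In setting (I) this is because $\nu_j\to\infty$ on $F$, and in setting (II) it is because $\mu\to0$. So $PAD=o(\|D\|)$. Since $\|x_-\|>\|x_+\|$, we get

$$D=x+o(\|D\|),\qquad \|x_-\|\ge\tfrac23\|D\|. \tag{15}$$

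*Step 2: the equation for $D$.* Put $p=\nu P\bar G\delta u\in\mathcal S$. By (13),

$$\dot D=-\widetilde U^T(\tilde\rho-\rho)-(\widetilde U-U)^T\rho=-(\nu^{-1}\widetilde U)^Tp-\widetilde U^TP^\perp\bar G\delta u-HD+O(\mu\|D\|^2).$$

In setting (I), $P$ commutes with $\bar G$ and $P^\perp\nu^{-1}=P^\perp$, so

$$\widetilde U^TP^\perp\bar G\delta u=A^TP^\perp GP^\perp AD+o(\|D\|).$$

In setting (II), the same term is $O(\mu\|\delta u\|)=o(\mu\|D\|)$, and $P^\perp A=0$. In both settings, therefore,

$$\dot D=-A^Tp-\mu BD+o(\|p\|+\mu\|D\|). \tag{16}$$

The vector $A^Tp$ is orthogonal to $\ker PA$. Projecting (16) and using (15), we obtain

$$\dot x=-\mu B_0x+o(\|p\|+\mu\|D\|). \tag{17}$$

*Step 3: the equation for $V$.* Let $p_1=\nu PGP\delta u$, so that $\|p_1\|\ge c\|\nu P\delta u\|$. The vector $P^\perp\delta u$ vanishes on $F$, so $\nu$ does not change it. Hence

$$p=P\bar GP(\nu P\delta u)+P\bar GP^\perp\delta u=p_1+o(\|p_1\|)+O(\mu\|D\|).$$

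It follows that $p_1=p+o(\|p\|)+O(\mu\|D\|)$ and $V\le C(\|p\|^2+\mu^2\|D\|^2)$. By (13), (16) and $\dot W=O(1/t)$,

$$\nu^{-1}\frac{d}{dt}\delta u=\nu^{-1}\widetilde U\dot D+\nu^{-1}(\widetilde U-U)\dot W=-AA^Tp+o(\|p\|)+O(\mu\|D\|).$$

The inner product of this vector with $2p_1$ is $\dot V$. Since $\|A^Tp\|\ge c\|p\|$, we get $\dot V\le-c\|p\|^2+C\mu^2\|D\|^2$. As $\dot\mu/\mu\to0$, there are $c_1,C_1>0$, independent of $\varepsilon$, with

$$\frac{d}{dt}\frac V\mu\le-c_1\frac{\|p\|^2}{\mu}+C_1\mu\|D\|^2. \tag{18}$$

*Step 4: separation.* Choose $\varepsilon=\gamma/(4C_1)$. By (15), (17), (18) and $2\|p\|\|D\|\le\|p\|^2/\mu+\mu\|D\|^2$,

$$\dot\Psi\ge\Big(\frac89-\frac14-o(1)\Big)\gamma\mu\|D\|^2+\big(\varepsilon c_1-o(1)\big)\frac{\|p\|^2}{\mu}.$$

Also, (16) gives $\|p\|\le C(\|\dot D\|+\mu\|D\|)$, so by (15) and (17),

$$\|\dot D\|\ge\|\dot x\|\ge\tfrac23\gamma\mu\|D\|-o(\|\dot D\|+\mu\|D\|).$$

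Note that $\Psi\le\|D\|^2$. Consequently there are $T_0$ and $\delta>0$ such that, whenever $t\ge T_0$, $\|D\|\le\delta$ and $\Psi>0$,

$$\dot\Psi\ge\frac{\gamma}{2t}\Psi,\qquad t\|\dot D\|\ge\frac\gamma2\|D\|. \tag{19}$$

Suppose that $\Psi>0$ and $\|D\|<\delta$ at a time $T\ge T_0$. By (19), $\Psi$ stays positive and grows at least like $t^{\gamma/2}$ until $\|D\|=\delta$. This must happen at a finite time, and at that time $t\|\dot D\|\ge\gamma\delta/2$.

It remains to find the cone. At time $T$, the function $\Psi$ is a quadratic form in $D$ plus $O(\|D\|^3)$. On $\ker PU(T)$ this form equals $\|x_-\|^2-\|x_+\|^2$. The maps $P\nu^{-1}U(T)$ have these same kernels and converge to the surjection $PA$ onto $\mathcal S$, so the kernels converge to $\ker PA$. Since $\mathcal N_-\neq\{0\}$, the form takes a positive value for all large $T$. Hence $\Psi>0$ on a truncated open cone, and Definition 1 holds with $c_0=\gamma\delta/2$. □

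**Lemma 6** *Assume also (B4), and let $O\notin\mathcal Z$. Then every trajectory of (5) is unstable or converges to a point at which $E=0$ and $U$ has rank $J$.*

*Proof* Let $S=\{j:d_j\to0\}$, $S_0=\{j:\rho_j^\infty\ne0\}$ and $\mathcal Q=\{q:a_q\not\to0\}$. By (10), $S_0\subset S$. Define

$$\mathcal R=\operatorname{span}\big(\{e_j:j\notin S\}\cup\{s_q:q\in\mathcal Q\}\big).$$

By (F1) and (F2),

$$\mathcal R=\operatorname{span}\big(\{AY_{nj}:\text{all }n,j\}\cup\{AX_q:q\in\mathcal Q\}\big). \tag{20}$$

For $q\in\mathcal Q$ and $j\in S$ we have $h_{qj}\to0$, so $\mathcal R$ is spanned by vectors in $\{0,1\}^J$. For $j\in S$, (9) gives $u_j-\sum_{q\in\mathcal Q}a_qs_{qj}\to0$, so $u^\infty\in\mathcal R$. Moreover,

$$\rho^\infty\cdot s_q=-\lim\dot a_q=0\quad\text{for every }q. \tag{21}$$

Thus $\rho^\infty\perp\mathcal R$, and Lemma 3 applies with $v=u^\infty$. In particular,

$$e_j\in\mathcal R\quad\text{for all }j\notin S_0. \tag{22}$$

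Suppose first that $\rho^\infty=0$. Then $A$ is onto, by (20) and (22). For large $t$,

$$\|\nabla E\|=\|(\nu^{-1}U)^T\nu\rho\|\ge c\|\rho\|\ge c\sqrt E.$$

So $\|\dot W\|\le-C\frac{d}{dt}\sqrt E$ as long as $E>0$, and the trajectory has finite length. At its limit, $E=0$ and $U=A$ has rank $J$.

From now on let $\rho^\infty\ne0$. We verify the hypothesis of Lemma 5 in four cases. We shall use the fact that $B$ takes a negative value on the span of two vectors $D,Y$ if

$$B(D,Y)\ne0\quad\text{and}\quad B(D,D)\,B(Y,Y)=0. \tag{23}$$

*Case 1: $\mu_0\not\to0$.* By (6), $\rho_j\partial_n\tau_{qj}\not\to0$ for some $q$, $n\in\Lambda_q$ and $j\in S_0$. Use setting (I). By (F1)–(F3), we have $PAX_q=0$, $AY_{nj}=0$, $B(Y_{nj},Y_{nj})=0$ and $B(X_q,Y_{nj})\ne0$. So (23) applies.

In the remaining cases $\mu_0\to0$. For $j\in S_0$ we then have $h_{qj}=O(\mu_0)$ for all $q$, and $d_j=O(1/t)$. The vector that equals $s_q$ on $S_0$ and zero elsewhere lies in $\{0,1\}^J$, and it is orthogonal to $\rho^\infty$ by (21). Lemma 3(b) and (22) show that $s_q\in\mathcal R$ for every $q$.

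Any $r\in\mathcal R^\perp$ is therefore supported on $S_0$ and orthogonal to all the $s_q$. The components of $U^Tr$ are $\sum_{j\in S_0}r_j(\tau_{qj}-s_{qj})$ and $\sum_{j\in S_0}r_ja_q\partial_n\tau_{qj}\xi^j$. Hence, uniformly on the unit ball centred at $W(t)$,

$$U^Tr=O(\mu_0\|r\|),\qquad r\in\mathcal R^\perp. \tag{24}$$

Together with (20), this shows that $\mathcal R$ is the range of $A$.

*Case 2: $\mu_0\to0$, and $G$ is not positive definite on $\mathcal R$.* By Lemma 3(a), $r^TGr<0$ for some $r\in\mathcal R$. Since $\mathbb R^F\subset\mathcal R$ and $G_{jj}>0$ on $F$, we may take $r$ to vanish on $F$. Choose $D$ with $AD=r$ and use setting (I). Then $PAD=0$. Since $H\to0$ by (13), we have $B(D,D)=r^TGr<0$.

In the last two cases, $\mu_0\to0$ and $G$ is positive definite on $\mathcal R$. By (24), setting (II) holds with $\mathcal S=\mathcal R$. We must show that $B=\lim H/\mu_0$ takes a negative value on $\ker A$.

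*Case 3: $t\mu_0\to\infty$.* There are $q$, $n\in\Lambda_q$ and $j$ such that $\rho_j\partial_n\tau_{qj}/\mu_0$ has a nonzero limit. By (10), $a_q\to0$. So $q\notin\mathcal Q$ and $AY_{nj}=0$. Since $AX_q\in\mathcal R$, (20) gives $D\in\ker A$ such that $D-X_q$ is a combination of the $Y_{mi}$ and the $X_{q'}$ with $q'\in\mathcal Q$. By (F3), $B$ vanishes on every pair of $Y$-directions, and $B(D,Y_{nj})=B(X_q,Y_{nj})\ne0$. So (23) applies.

*Case 4: $t\mu_0$ is bounded.* Now $B$ is a positive multiple of $\lim tH$. By (24),

$$U^TP\rho=-\dot W-U^TP^\perp\rho=O(1/t).$$

Since $A^T$ is injective on $\mathcal R$, this gives $\nu P\rho=O(1/t)$. By (22),

$$\rho_j=O(1/t)\quad\text{for }j\notin S_0. \tag{25}$$

Put $\chi_q=\sum_{n\in\Lambda_q}\beta_n^TK\beta_n$. We claim that, for every $q$ with $\Lambda_q\ne\emptyset$,

$$\sum_{j\in S_0}\theta_{qj}=\chi_q\ge\frac1{L\kappa\lambda}. \tag{26}$$

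Take $j\in S_0$. Then $h_{qj}=O(1/t)$, so (6), (7) and Lemma 2(a) give $\sum_{n\in\Lambda_q}|(K\beta_n)_j|\ge1$. Since $(K\beta_n)_j^2\le K_{jj}\,\beta_n^TK\beta_n$ and $K_{jj}\le\kappa\lambda$, the inequality in (26) follows from the Cauchy–Schwarz inequality.

In particular, some $\beta_{ni}$ with $n\in\Lambda_q$ is nonzero. As $t\rho_i\partial_n\tau_{qi}$ is bounded, $a_q\not\to0$. By Lemma 2(b), $|a_q|=t^{o(1)}$.

To prove the equality in (26), let $\varphi_j=\log\big(\tau_{qj}/(1-\tau_{qj})\big)$. Then $\dot\tau_{qj}=h_{qj}\dot\varphi_j$ and $|\varphi_j|=-\log h_{qj}+O(1)=O(\log t)$. By (11) and (8),

$$\chi_q=\lim t^2\sum_j\sum_{n\in\Lambda_q}\dot\alpha_{nj}\dot z_{nj}=-\lim t^2\sum_j\rho_ja_q\dot\tau_{qj}=-\sum_j\lim\big(t\rho_ja_qh_{qj}\big)\,\lim\frac{\varphi_j}{\log t}.$$

Consider the contribution of the index $j$ to the last expression.

- If $t\rho_ja_qh_{qj}\to0$, the contribution is zero. If moreover $j\in S_0$, then $\theta_{qj}=0$ by (9).
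- If this limit is nonzero and $j\notin S_0$, then $h_{qj}\ge c/|a_q|$ by (25). So $\varphi_j=o(\log t)$, and the contribution is zero.
- If this limit is nonzero and $j\in S_0$, then $h_{qj}=t^{-1+o(1)}$. So $\varphi_j/\log t\to2s_{qj}-1$, and the contribution is $\theta_{qj}$ by (9).

This proves (26). We now use the width of the network.

*Case 4a: at least $J$ nodes with $\Lambda_q\ne\emptyset$ lie outside $\mathcal B$.* By (21), their vectors $s_q$ lie in a hyperplane, so they satisfy a nontrivial relation $\sum c_qs_q=0$. Put $D=\sum c_qX_q$. Then $AD=0$ and $B(D,D)=0$.

Choose $q$ with $c_q\neq0$. By (26), $\theta_{qj}\ne0$ for some $j\in S_0$. Since $a_q$ is bounded, $t\rho_j\partial_n\tau_{qj}\not\to0$ for some $n\in\Lambda_q$. Thus $B(D,Y_{nj})\ne0$, while $AY_{nj}=0$ because $j\in S$. So (23) applies.

*Case 4b: fewer than $J$ such nodes lie outside $\mathcal B$.* By (B4), more than $L^2\kappa J$ of them lie in $\mathcal B$. By (26),

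$$\chi:=\sum_{q\in\mathcal B}\chi_q>LJ/\lambda. \tag{27}$$

Suppose that for each $j\notin F$ at most one $q\in\mathcal B$ has $\theta_{qj}<0$. Nodes with $\Lambda_q=\emptyset$ have $\chi_q=\theta_{qj}=0$. So (26), Lemma 2(c) and (10) give

$$\chi\le-\sum_{j\notin F\cup S_0}\sum_{q\in\mathcal B}\theta_{qj}\le\sum_{j\notin F}\max_{q\in\mathcal B}|\theta_{qj}|\le\Big(JL\sum_{q\in\mathcal B}\sum_{n\in\Lambda_q}\|\beta_n\|^2\Big)^{1/2}\le\Big(\frac{JL\chi}{\lambda}\Big)^{1/2}.$$

This contradicts (27). Hence there are $j\notin F$ and distinct $q,q'\in\mathcal B$ with $\theta_{qj}<0$ and $\theta_{q'j}<0$.

If $s_{qj}=0$, choose $n\in\Lambda_q$ with $\zeta_{nj}\to0$ and put $D_q=Y_{nj}$. The second derivative of $\tau_{qj}$ along $D_q$ is $\tau_{qj}(1-\zeta_{nj})(1-2\zeta_{nj})$. If $s_{qj}=1$, put $D_q=\sum_{n\in\Lambda_q}Y_{nj}$. The second derivative is then

$$\tau_{qj}\Big[\Big(\sum_{n\in\Lambda_q}(1-\zeta_{nj})\Big)^2-\sum_{n\in\Lambda_q}\zeta_{nj}(1-\zeta_{nj})\Big].$$

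In both situations it equals $(1+o(1))(\tau_{qj}-s_{qj})$. So $tH(D_q,D_q)\to\theta_{qj}<0$.

Define $D_{q'}$ in the same way. By (F3), $B$ is negative definite on the plane spanned by $D_q$ and $D_{q'}$. By (F2), $A$ maps this plane into the line $\mathbb Re_j$, so the plane contains a nonzero vector of $\ker A$. This settles the last case. □

*Proof of Theorem 1* Let $\mathcal W$ be the set of initial points whose trajectories under (5) converge to a point at which $E=0$ and $U$ has rank $J$. Its complement is null by Lemmas 4 and 6. The rest is the standard trapping argument (cf. [9]).

Fix a point of $\mathcal W$, and let $\overline W$ be the limit of its trajectory. There are $r,\sigma>0$ such that $U$ has rank $J$ and $\|\nabla E\|^2\ge\sigma E$ on the closed ball of radius $r$ about $\overline W$. Take a large open ball containing this ball and the whole trajectory. If $\eta$ is small, Taylor's formula gives

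$$E(W^{k+1})\le E(W^k)-\tfrac\eta2\|\nabla E(W^k)\|^2 \tag{28}$$

whenever $W^k$ lies in the large ball. If $\|W^k-\overline W\|\le r$, it follows that

$$E(W^{k+1})\le\Big(1-\frac{\sigma\eta}2\Big)E(W^k),\qquad \|W^{k+1}-W^k\|\le\frac4{\sqrt\sigma}\Big(\sqrt{E(W^k)}-\sqrt{E(W^{k+1})}\Big). \tag{29}$$

So the open neighbourhood

$$\mathcal O=\big\{W:\|W-\overline W\|+4\sqrt{E(W)/\sigma}<r\big\}$$

of $\overline W$ is invariant under (4). In $\mathcal O$ the flow satisfies $\dot E\le-\sigma E$ and $\|\dot W\|\le-\frac2{\sqrt\sigma}\frac d{dt}\sqrt E$. Hence $\mathcal O$ is also invariant under (5), and $\mathcal O\subset\mathcal W$.

The chosen trajectory lies in $\mathcal O$ at some time $T$, and so do the trajectories from nearby points. Thus $\mathcal W$ is open. The iteration (4) is Euler's method for (5), which converges on $[0,T]$ locally uniformly in the initial point. So for all nearby $W^0$ and all small $\eta$, the iterates stay in the large ball and lie in $\mathcal O$ at step $\lfloor T/\eta\rfloor$. Now (28) gives (i), and (29) gives (ii) and (iii), with locally uniform constants. A finite covering gives uniformity on compact sets. □

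*Proof of Theorem 2* A Σ-Σ network satisfies (B3) with $L=1$. As observed in [1], the first product layer has no trainable weights. So Theorem 1 applies with $\pi(\xi^j)$ in place of $\xi^j$.

For a fully connected layer, $\pi(\xi)\cdot\pi(\xi')=\prod_{m=1}^M(1+\xi_m\xi_m')$. In case (a), $K$ is therefore $2^M$ times the identity. In case (b), the vectors $\pi(\xi^j)$ are distinct rows of the $M$-fold Kronecker power of the invertible matrix $\begin{pmatrix}1&0\\1&1\end{pmatrix}$. In case (c), $\det K$ is a polynomial in the inputs, and it is not identically zero by (b). □

*Proof of Theorem 3* Split $\mathbb R^{3N}$ into $N$ orthogonal blocks of dimension three. In each block take the inputs

$$(1,0,0),\qquad(2,1,0),\qquad(4,2,1),$$

with targets close to $0.4$, $g(1)+0.1$ and $g(1)-0.1$. The inverse of this $3\times3$ input matrix has squared Frobenius norm 11, so $\kappa\le21\cdot11=231$.

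To attain zero error, take $a_1=-a_2$ large, all other $a_n=0$, and $w_2=0$. By independence, $w_1$ can be chosen so that $\zeta_{1j}=\frac12+g^{-1}(O^j)/a_1$ for all $j$.

For one hidden node and one block, write $z_1,z_2,z_3$ for the three weighted sums. Put

$$v_1=z_2-2z_1,\qquad v_2=z_3-2z_2,\qquad m=3z_2-7z_1.$$

Consider the nonempty open set of weights in which every node $n$ satisfies $|a_n-1|<0.1$ and

$$z_1<-R,\qquad |v_1|+|v_2|+e^{z_1/2}<1\qquad\text{on each block other than block }n, \tag{30}$$

$$|z_1+z_2|<C_0,\qquad m>R,\qquad |v_2|+e^{-m/20}<1\qquad\text{on block }n. \tag{31}$$

We show that this set is invariant under (4) when $C_0$ and then $R$ are large, the targets are close to the stated values, and $\eta$ is small.

As $R\to\infty$, the outputs of node $n$ tend uniformly to $(0,1,1)$ on block $n$ and to $(0,0,0)$ on the other blocks. So $u$ is close to $(0,a_n,a_n)$ on block $n$. The three errors $y^j-O^j$ then have signs $+,-,+$ and absolute values at least $1/20$. Also, $E_{a_n}$ is uniformly close to $2(g(a_n)-g(1))g'(a_n)$. It therefore has the sign of $a_n-1$ when $|a_n-1|\ge0.05$, and the condition on $a_n$ is preserved.

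For the given node and block, put $f_j=|\rho_j|a_ng'(z_j)$ and $\psi=f_2-2f_3$. Each $f_j$ lies between two absolute positive multiples of $e^{-|z_j|}$. One step of (4) gives

$$\Delta z_1=\eta(2\psi-f_1),\qquad\Delta v_1=\eta\psi,\qquad\Delta v_2=-\eta f_3,$$

$$\Delta(z_1+z_2)=\eta(7\psi-3f_1),\qquad\Delta m=\eta(f_1+\psi).$$

For small $\eta$, all these increments have absolute value less than one.

Under (30), $\psi$ and $f_3$ are $O(e^{2z_1})$. So $z_1$ decreases, and $e^{z_1/2}$ decreases by at least $c\eta e^{3z_1/2}$. This exceeds $|\Delta v_1|+|\Delta v_2|$ for large $R$, so (30) is preserved.

Under (31), both $-z_1$ and $z_2$ lie within $C_0$ of $m/10$, and $f_2/2\le\psi\le f_2$ for large $R$. Choose $C_0\ge2$ so that $7\psi-3f_1$ has the sign opposite to $z_1+z_2$ whenever $|z_1+z_2|\ge C_0-1$. Then the first condition in (31) is preserved. The quantity $m$ increases, and $e^{-m/20}$ decreases by at least $c\eta e^{-3m/20}$, while $|\Delta v_2|\le C\eta e^{-m/5}$. So (31) is preserved for large $R$.

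Every iterate thus stays in this open set, on which all the errors are at least $1/20$ in absolute value. □
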